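# Probable Winners in Social Polls: How Small Can a Winning Minority Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the social polls of Gaspers, Naroditskiy, Narodytska and Walsh, agents vote one at a time and follow the majority of the friends who voted before them. With two candidates on a connected network, a single supporter makes a candidate a possible winner. We ask how many supporters a candidate needs when there are two candidates and the voting order is uniformly random. We prove that on every network with $n$ agents, winning with constant probability requires $\Omega(n^{1/4})$ supporters, however they are placed. On networks of bounded degeneracy, which include those of bounded treewidth, it requires $\Omega(n)$ supporters. Conversely, for an absolute constant $\gamma>0$, we construct networks on which $n^{1/2-\gamma}$ supporters win with probability tending to one. If agents imitate proportionally instead of following majorities, the smallest winning minority has size $\sqrt n$ up to a factor $O(\sqrt{\log n})$. In the worst case, majority imitation is therefore polynomially easier to exploit than proportional imitation.

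## 1 Introduction

A poll on a social network does not sample opinions independently. Participants see how their friends voted, and many go along with them. Before trusting such a poll, we would like to know what a victory says about the support that the winner really has.

Gaspers, Naroditskiy, Narodytska and Walsh [8] proposed a model of these polls. They studied the complexity of deciding whether a candidate wins for some voting order, or for all of them. With two candidates, these notions say little about support. Suppose that the network is connected and one agent prefers $a$. If she votes first and the others follow in breadth-first order, then everybody votes for $a$. So one supporter makes a possible winner, and only unanimity makes a necessary winner.

The obvious defence is to take the order away from the chair and draw it at random. It is not clear that this helps. A majority rule turns a narrow local lead into unanimity, and a network may be able to repeat this many times. Indeed, for synchronous majority dynamics, Berger [6] built arbitrarily large networks in which eighteen agents convert everybody.

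We show that no such networks exist for two-candidate polls in random order. A candidate with $o(n^{1/4})$ supporters loses with probability tending to one, even if an adversary designs the network and places the supporters. The bound needs no assumption on degrees, expansion or symmetry. It holds for every choice function that at most doubles the share a candidate has among an agent's earlier friends, in a sense defined below.

The main difficulty is dependence. An agent is easiest to sway when unusually few of her friends have voted, and agents with common friends are easy to sway at the same time. Along a chain of influence, these events can reinforce each other. We handle this by conditioning on the *set* of agents who have voted and averaging over their order. The averaging dissipates a quadratic potential, and the amount dissipated is enough to pay for all of the dependence.

We also show that a random order has its limits. One might expect $\sqrt n$ to be the true threshold, as it is for one-round local majorities [12]. We confirm this, up to a logarithmic factor, for proportional imitation. For the majority rule it is false, because a network can turn the sampling noise of the random order into a steady gain.

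## 2 Problem Statement

A poll consists of a simple undirected graph $G=(V,E)$ on $n$ agents, two candidates $a$ and $b$, and a set $S\subseteq V$ of $s$ *supporters*. Supporters have top choice $a$, and all other agents have top choice $b$. The friends of $v$ form the set $N(v)$, and $d_v=|N(v)|$.

Each agent votes once, in a uniformly random order. Her vote is given by a *choice function*, which may depend on her identity, on which of her friends have voted and how, and on independent private randomness. Candidate $a$ *wins* if it receives at least $n/2$ votes.

Suppose that when $v$ votes, $k$ of her friends have voted and $r$ of them chose $a$.

**Majority rule.** The agent votes for $a$ if $r>k/2$, for $b$ if $r<k/2$, and for her top choice otherwise. This is the refined model of [8] with two candidates.

**Proportional rule.** The agent pools the $k$ votes with her own top choice and copies a uniformly random member of the pool.

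**Definition 1.** A choice function is *$\theta$-bounded* if, in every situation, $v$ votes for $a$ with probability at most
$$\frac{\theta r+\mathbf 1_{v\in S}}{k+1}.$$

The proportional rule is $1$-bounded. The majority rule is $2$-bounded, since it selects $a$ only if $2r+\mathbf 1_{v\in S}\ge k+1$.

## 3 Overview of Results

Fix a rule and a class of networks. Let $s^*(n)$ be the least $s$ such that $a$ wins with probability at least $1/2$ in some poll with $n$ agents and $s$ supporters.

Our main result, Theorem 1, gives $s^*(n)=\Omega(n^{1/(2\theta)})$ on arbitrary networks, for every $\theta$-bounded choice function with $1\le\theta\le2$. Theorem 2 gives a linear bound when the degeneracy is bounded, even if the degrees are not. Theorems 3 and 4 construct small winning minorities. Table 1 collects the bounds.

| rule | networks | lower bound on $s^*(n)$ | upper bound on $s^*(n)$ |
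|---|---|---|---|
| majority | all | $\Omega(n^{1/4})$ (Thm 1) | $O(n^{1/2-\gamma})$ (Thm 4) |
| proportional | all | $\Omega(\sqrt n)$ (Thm 1) | $O(\sqrt{n\log n})$ (Thm 3) |
| either | degeneracy $O(1)$ | $\Omega(n)$ (Thm 2) | $n$ (trivial) |

*Table 1: Smallest winning minorities with two candidates and a uniformly random order.*

The constant $\gamma>0$ is small and we have not optimized it. We do not determine the exact exponent for the majority rule.

## 4 Related work

The model is due to Gaspers et al. [8], whose results concern the best and worst orders. Alon et al. [1] study herding among strategic sequential voters.

The power of small sets is a classical topic in majority dynamics. Linial, Peleg, Rabinovich and Saks [12] showed that a set holding a majority in every closed neighbourhood has size $\Omega(\sqrt n)$, and that this is tight. Berger [6] showed that constant size suffices under repeated synchronous updates. Auletta et al. [3] study when a chosen sequence of updates turns a minority into a majority. In these models all opinions are visible from the start. In a poll, an agent is invisible until she votes.

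Feldman, Immorlica, Lucier and Weinberg [7] use the same majority rule as we do, with initially silent agents who update repeatedly at random. They assume independent signals and prove correct consensus on sufficiently good expanders of bounded degree. Bahrani et al. [5] study this process on preferential attachment trees.

One-shot decisions in random order have been studied for Bayesian agents with independent signals by Bahar et al. [4], by Arieli, Sandomirskiy and Smorodinsky [2], and by Guo, Xiong and Gao [10]. The last paper proves that a network which already learns well still does so after a few adversarial changes. The layers in our Theorem 4 build on the two-tier "celebrity" networks of [4].

The closest bounds on individual influence are those of [2, 7], which control the agents reachable along paths that respect the order. In our setting, counting such paths bounds the expected score of $a$ by $se^{d}$, where $d$ is the maximum degree. This is vacuous once $d\ge\ln n$. We know of no earlier lower bound on $s^*(n)$ that grows with $n$ and covers all networks.

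Three ingredients of our lower bounds have precedents. Mathieu and Schudy [13] average the decision of a vertex over its possible arrival times, in their analysis of greedy maximum cut. Guo et al. [10] use the event that a small exceptional set has not yet arrived. Differentiating a norm under noise and balancing the result against a Dirichlet form goes back to Gross [9].

## 5 Preliminaries

**Voting times.** We generate the order by giving the agents independent times $\tau_v$, uniform on $[0,1]$. Let $A_t=\{v:\tau_v<t\}$. We write $A-u$ for $A\setminus\{u\}$ and $A+u$ for $A\cup\{u\}$.

**Functions of a random set.** Fix $t\in(0,1)$. For a function $f:2^V\to\mathbb R$, the expectation $\mathbb E f$ is taken over a set $A$ that contains each agent independently with probability $t$. For $B\subseteq V$, define the Dirichlet form
$$\mathcal E_B(f)=\mathbb E\sum_{u\in A\cap B}\bigl(f(A)-f(A-u)\bigr)^2,\qquad \mathcal E(f)=\mathcal E_V(f).$$
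If $f$ does not depend on $t$, differentiating the product measure gives the Margulis–Russo formula [14]:
$$t\,\frac{d}{dt}\,\mathbb E f=\mathbb E\sum_{u\in A}\bigl(f(A)-f(A-u)\bigr).\tag{1}$$

**Sums of independent variables.** If $Y$ is binomial with parameters $d$ and $t$, then
$$\mathbb E\,\frac1{Y+1}\le\frac1{(d+1)t}.\tag{2}$$
Let $X$ be a sum of independent variables, each within $1$ of its mean, and let $\sigma^2$ be the variance of $X$. Bernstein's inequality bounds each tail of $X-\mathbb EX$ at distance $x$ by $\exp(-x^2/(2\sigma^2+2x/3))$. By the Berry–Esseen theorem, the distribution function of $(X-\mathbb EX)/\sigma$ is within $O(1/\sigma)$ of the standard normal one.

## 6 Robust cases

In this section we prove the lower bounds of Table 1.

**Theorem 1.** *Let $1\le\theta\le2$. In every two-candidate poll with $n$ agents, $s$ supporters, a $\theta$-bounded choice function and a uniformly random order,*
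$$\Pr[a\text{ wins}]\le 70\left(\frac{s^{2\theta}}{n}\right)^{1/(2\theta+1)}.$$
*In particular, under the majority rule, $a$ wins with probability at most $70(s^4/n)^{1/5}$.*

We first set up two lemmas. Fix $t_0\in(0,3/4)$. In the *truncated poll*, agents with $\tau_v<t_0$ vote for $b$, and all others use the choice function. By Definition 1, nobody in the real poll votes for $a$ before the first supporter arrives. So the two polls agree except with probability at most $st_0$.

In the truncated poll, define
$$F_v(t,A)=\Pr[\tau_v<t\text{ and }v\text{ votes for }a\mid A_t-v=A-v].$$
We usually omit the argument $t$. We have $0\le F_v\le t$ and $F_v(t_0,\cdot)=0$. The value $F_v(A)$ does not depend on whether $v\in A$.

Let $k_v=|A\cap N(v)|$. For $w\in N(v)$, the *transfer* from $w$ to $v$ is
$$T_{vw}=2\theta\;\mathbb E\left[\mathbf 1_{w\in A}\,\frac{F_v(A)\,F_w(A-v)}{k_v+1}\right].$$

**Lemma 1.** *For $t_0<t<1$ and every agent $v$,*
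$$t\,\frac d{dt}\,\mathbb EF_v^2\;\le\;-\mathcal E(F_v)+2t^2\,\mathbf 1_{v\in S}\;\mathbb E\frac1{k_v+1}+\sum_{w\in N(v)}T_{vw}.$$

*Proof.* Let $H_v(t,A)$ be the probability that $v$ votes for $a$, given that $\tau_v=t$ and that the set of her predecessors is $A-v$. It vanishes for $t<t_0$. For $t>t_0$ it is a polynomial in $t_0/t$, and hence continuous.

Let $v\notin A$. Conditioning on the time $x$ of $v$ and on the set $B$ of her predecessors gives
$$t^{|A|}F_v(t,A)=\int_0^t\sum_{B\subseteq A}x^{|B|}(t-x)^{|A\setminus B|}H_v(x,B)\,dx.$$
Differentiate in $t$ and divide by $t^{|A|-1}$ to obtain
$$t\,\partial_tF_v(A)=tH_v(A)+\sum_{u\in A}\bigl(F_v(A-u)-F_v(A)\bigr).$$
This also holds when $v\in A$, since the term $u=v$ is zero.

Now apply (1) to $F_v^2$ and add the derivative of $F_v^2$ itself. With $x=F_v(A)$ and $y=F_v(A-u)$, each $u\in A$ contributes $x^2-y^2+2x(y-x)=-(x-y)^2$. Therefore
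$$t\,\frac d{dt}\,\mathbb EF_v^2=-\mathcal E(F_v)+2t\,\mathbb E[F_vH_v].$$

Under the conditioning that defines $H_v(t,A)$, the agents of $A-v$ have independent uniform times in $[0,t]$, and nobody else precedes them. So a friend $w\in A$ of $v$ votes for $a$ with probability $F_w(A-v)/t$. Definition 1 gives
$$tH_v(A)\le\frac{t\,\mathbf 1_{v\in S}+\theta\sum_{w\in A\cap N(v)}F_w(A-v)}{k_v+1}.$$
Substitute this bound, and use $F_v\le t$ in the supporter term. ∎

The next lemma deals with the dependence. It says that a function can concentrate on the event that few members of $B$ have voted only if its Dirichlet form is large.

**Lemma 2.** *Let $B\subseteq V$, $v\notin B$ and $i=|A\cap B|$. Let $\beta(1),\beta(2),\ldots\in[0,1)$, which may depend on $A\setminus B$, satisfy $j\beta(j)\le c\,(1-\beta(j))$ for all $j\ge1$ and a constant $c$. Then for every $f:2^V\to\mathbb R$,*
$$t\,(|B|+1)\;\mathbb E\bigl[\beta(i+1)f(A-v)^2\bigr]\le\frac{c}{1-t}\,\mathbb Ef^2+\mathcal E_B(f).$$

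*Proof.* Put $g(A)=f(A-v)$. For $0\le\beta<1$ and all real $x,y$,
$$\beta y^2\le(x-y)^2+\frac{\beta}{1-\beta}x^2,$$
because the difference of the two sides is $(x-(1-\beta)y)^2/(1-\beta)$. Apply this with $x=g(A)$, $y=g(A-u)$ and $\beta=\beta(i)$. Sum over $u\in A\cap B$ and take expectations. For $u\in A$, the set $A$ is $t/(1-t)$ times as likely as $A-u$, so
$$\frac t{1-t}\,\mathbb E\bigl[(|B|-i)\beta(i+1)g^2\bigr]\le\mathcal E_B(g)+c\,\mathbb Eg^2.$$
Multiply by $1-t$ and add the inequality $t\,\mathbb E[(i+1)\beta(i+1)g^2]\le tc\,\mathbb Eg^2$. This bounds the left side of the lemma by $(1-t)\mathcal E_B(g)+c\,\mathbb Eg^2$.

Finally, $(1-t)\mathbb Eg^2=\mathbb E[\mathbf 1_{v\notin A}f^2]\le\mathbb Ef^2$. In the same way, $(1-t)\mathcal E_B(g)\le\mathcal E_B(f)$. ∎

*Proof of Theorem 1.* We follow the potential
$$Q(t)=\sum_{v\in V}d_v\,\mathbb EF_v^2.$$

**Split each transfer.** Let $w\in N(v)$. Put $B=N(v)-w$, $i=|A\cap B|$ and $\beta(j)=\theta j/(j+1)^2$. If $w\in A$, then $k_v=i+1\ge1$. The inequality $2xy/(k+1)\le x^2/k+ky^2/(k+1)^2$ gives
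$$d_vT_{vw}\le\theta d_v\,\mathbb E\left[\frac{\mathbf 1_{w\in A}}{k_v}F_v^2\right]+td_v\,\mathbb E\bigl[\beta(i+1)F_w(A-v)^2\bigr].\tag{3}$$
Here and below, $0/0=0$. The factor $t$ in the last term is the probability that $w\in A$, an event independent of both $i$ and $F_w(A-v)$.

Summed over $w\in N(v)$, the first terms give at most $\theta d_v\,\mathbb EF_v^2$. For the second term, $\theta\le2$ implies $\beta(j)\le1/2$ and
$$\frac{j\beta(j)}{1-\beta(j)}=\frac{\theta j^2}{(j+1)^2-\theta j}\le\theta.$$
Since $d_v=|B|+1$, Lemma 2 yields
$$td_v\,\mathbb E\bigl[\beta(i+1)F_w(A-v)^2\bigr]\le\frac\theta{1-t}\,\mathbb EF_w^2+\mathcal E(F_w).\tag{4}$$

**Sum over the network.** Multiply Lemma 1 by $d_v$ and sum over $v$. Each $w$ is charged the right side of (4) exactly $d_w$ times, so the Dirichlet forms cancel. By (2), each supporter contributes at most $2t$. Hence
$$tQ'\le\left(2\theta+\frac{\theta t}{1-t}\right)Q+2st.$$
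It follows that the derivative of $t^{-2\theta}(1-t)^\theta Q(t)$ is at most $2st^{-2\theta}$. Integrating, and using $2\theta-1\ge1$ and $(9/4)^\theta\le6$, we get
$$Q(3/4)\le6\,t^{-2\theta}\bigl(Q(t)+2st\bigr)\qquad\text{for }t_0\le t\le3/4.\tag{5}$$

**Count the votes.** Let $Z$ be the number of non-isolated agents who vote for $a$ before time $3/4$ in the truncated poll. By Cauchy–Schwarz, the mean of $Z$ is at most $\sqrt{nQ(3/4)}$. At most $s$ isolated agents vote for $a$. By Chebyshev's inequality, the probability that more than $n/3$ agents vote after time $3/4$ is at most $27/n$.

Suppose that $s\le n/12$. Outside this last event, a win for $a$ requires $Z\ge n/12$. So, in the real poll,
$$\Pr[a\text{ wins}]\le st_0+\frac{27}n+12\sqrt{\frac{Q(3/4)}n}.\tag{6}$$

Let $\varepsilon=(s^{2\theta}/n)^{1/(2\theta+1)}$. The theorem is trivial unless $s\ge1$ and $\varepsilon<1/70$. In that case $s\le n/12$ and $1/n\le\varepsilon$. Take $t_0=\varepsilon/s$. Since $Q(t_0)=0$, inequality (5) gives
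$$Q(3/4)\le12s^{2\theta}\varepsilon^{1-2\theta}=12\varepsilon^2n.$$
So (6) is at most $(1+27+12\sqrt{12})\varepsilon<70\varepsilon$. ∎

Bounded treewidth is the structural restriction behind the algorithms of [8]. We show next that it also makes a poll much harder to capture. It suffices that the edges can be oriented with every out-degree at most $\Delta$. This holds for all graphs of degeneracy at most $\Delta$, and so for all graphs of treewidth at most $\Delta$. It holds for planar graphs with $\Delta=5$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Consider a two-candidate poll with a $2$-bounded choice function and a uniformly random order. If the network has an orientation with all out-degrees at most $\Delta$, where $\Delta\ge1$, then*
$$\Pr[a\text{ wins}]\le C\left(\frac{\Delta^{12}s}{n}\right)^{1/8}.$$

*Proof.* We may assume that $1\le s\le n/12$. Set
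$$\theta=2,\qquad \eta=1/100,\qquad t_2=\eta^3/\Delta,\qquad t_1=t_2\sqrt{s/n},$$
and take any $t_0\in(0,t_1)$. For $t_0\le t\le t_2$ we use the larger potential
$$W(t)=\sum_v\nu_v\,\mathbb EF_v^2,\qquad\nu_v=d_v+\eta/t.$$
The weights $\nu_v$ decrease with $t$. So Lemma 1 and (2) give
$$tW'\le-\sum_v\nu_v\mathcal E(F_v)+4st+\sum_v\sum_{w\in N(v)}\nu_vT_{vw}.\tag{7}$$

Let $N^+(v)$ be the set of out-neighbours of $v$. Call $T_{vw}$ *upward* if $v\in N^+(w)$, and *downward* if $w\in N^+(v)$. An agent sends at most $\Delta$ upward transfers and receives at most $\Delta$ downward ones. In the estimates below, $x=F_v(A)$, $y=F_w(A-v)$ and $k=k_v$.

**Upward transfers.** Use
$$\frac{4xy}{k+1}\le\frac{\eta x^2}{k}+\frac4\eta\cdot\frac{ky^2}{(k+1)^2}.$$
The first terms contribute at most $\eta W$ to (7). With $\beta$ and $i$ as in (4), the second term contributes
$$\frac2\eta\,(td_v+\eta)\,\mathbb E[\beta(i+1)y^2]\le\frac2\eta\bigl(3\,\mathbb EF_w^2+\mathcal E(F_w)\bigr).$$
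Here we used (4), $\beta\le1/2$ and $\mathbb Ey^2\le\mathbb EF_w^2/(1-t)$.

Each $w$ is charged at most $\Delta$ times, and $2\Delta/\eta\le2\eta^2/t\le2\eta\nu_w$. Moreover, $\nu_w-2\eta^2/t$ is at least $d_w$ and at least $\frac34\nu_w$. So (7) becomes
$$tW'\le7\eta W+4st-\sum_w\Bigl(d_w\,\mathcal E_{V\setminus N^+(w)}(F_w)+\tfrac34\nu_w\,\mathcal E_{N^+(w)}(F_w)\Bigr)+\sum_{\text{downward}}\nu_vT_{vw}.\tag{8}$$
We bound the last sum in two ways.

**Downward transfers, first bound.** Let $J=|A\cap N^+(v)|$, which is positive when $w\in A$. Use
$$\frac{4xy}{k+1}\le\frac{2x^2}J+\frac{2Jy^2}{(k+1)^2}.$$
Summed over $w\in N^+(v)$, the first terms give $2\nu_v\,\mathbb E[\mathbf 1_{J\ge1}F_v^2]$. For each $u\in A\cap N^+(v)$,
$$\tfrac23F_v(A)^2\le\tfrac34\bigl(F_v(A)-F_v(A-u)\bigr)^2+6F_v(A-u)^2.$$
Summing over these $u$, and using $2\cdot\mathbf 1_{J\ge1}\le\frac43+\frac23J$, we obtain
$$2\,\mathbb E[\mathbf 1_{J\ge1}F_v^2]\le\left(\frac43+\frac{6\Delta t}{1-t}\right)\mathbb EF_v^2+\frac34\,\mathcal E_{N^+(v)}(F_v).$$

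For the second term, put
$$B=N(v)\setminus\bigl(N^+(v)\cup N^+(w)\bigr),\quad i=|A\cap B|,\quad J'=|(A+w)\cap N^+(v)|,\quad\beta(j)=\frac{2J'}{(j+J')^2}.$$
If $w\in A$, then $J=J'$ and $k\ge i+J'$. So the second term contributes at most $t\nu_v\,\mathbb E[\beta(i+1)y^2]$.

The numbers $\beta(j)$ depend only on $A\setminus B$ and are at most $1/2$. They satisfy $j\beta(j)\le1-\beta(j)$, since this is equivalent to $j^2-1+(J'-1)^2\ge0$. Also $d_v\le|B|+2\Delta$, so $t\nu_v\le t(|B|+1)+2\eta$. Lemma 2 with $c=1$ therefore bounds the contribution by
$$\frac{1+\eta}{1-t}\,\mathbb EF_w^2+\mathcal E_{V\setminus N^+(w)}(F_w).$$

Each $w$ is charged at most $d_w$ times, so the negative terms of (8) absorb all the Dirichlet forms. Since $7\eta+\frac43+\frac{6\eta^3+1+\eta}{1-\eta^3}<\frac52$, we conclude that
$$tW'\le\tfrac52W+4st.\tag{9}$$

**Downward transfers, second bound.** The network has at most $\Delta n$ edges, so at most $2\Delta nt/\eta$ agents have $td_v>\eta$. For such an agent, $\nu_v\le2d_v$. Since $x,y\le t$, inequality (2) gives $T_{vw}\le4t^2/d_v$. The downward transfers into these agents thus contribute at most $16\Delta^2nt^3/\eta$ in total.

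Every other agent has $t\nu_v\le2\eta$. For these we use $4xy/(k+1)\le x^2/(4k)+4y^2$. Their downward transfers contribute at most $\bigl(\frac14+\frac{8\eta}{1-t}\bigr)W$ in total. So (8) also gives
$$tW'\le\tfrac12W+4st+1600\Delta^2nt^3.\tag{10}$$

**Integrate.** Start from $W(t_0)=0$ and apply (10) on $[t_0,t_1]$. This gives
$$W(t_1)=O(st_1+\Delta^2nt_1^3)=O(st_1).$$
Next apply (9) on $[t_1,t_2]$ to get
$$Q(t_2)\le W(t_2)=O\bigl((t_2/t_1)^{5/2}st_1\bigr)=O\bigl(t_2\,s^{1/4}n^{3/4}\bigr).$$
By (5) with $t=t_2$, we have $Q(3/4)=O(\Delta^3s^{1/4}n^{3/4})$. All implied constants are absolute. Substituting into (6) and letting $t_0\to0$ proves the theorem. ∎

**Corollary 1.** *In two-candidate majority polls with a uniformly random order, on planar networks or networks of bounded treewidth, a candidate with $o(n)$ supporters wins with probability $o(1)$.*

## 7 Vulnerable cases

We first show that the threshold given by Theorem 1 for $\theta=1$ is tight up to a factor $O(\sqrt{\log n})$.

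**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C$ such that, for all large $n$, some two-candidate poll with $n$ agents and at most $C\sqrt{n\log n}$ supporters has the following property. Under the proportional rule and a uniformly random order, $a$ wins with probability at least $1-\varepsilon$.*

*Proof.* Let the $s=\lfloor C\sqrt{n\log n}\rfloor$ supporters form a clique. Join every other agent to $D$ supporters, where $D$ is a constant. Spread these edges evenly, so that each supporter has at most $L=\lceil Dn/s\rceil$ friends outside $S$. Write $h_j=1+\frac12+\dots+\frac1j$.

Let $x_j$ be the probability that the $j$th supporter to vote chooses $b$. Her pool has at least $j$ members. Any given non-supporter precedes her with probability $j/(s+1)$, independently of which supporter she is. Hence
$$x_j\le\frac1j\sum_{i<j}x_i+\frac Ls.$$
Since $\sum_{i<j}h_i=j(h_j-1)$, induction gives $x_j\le Lh_j/s$. So at most $Lh_s$ supporters vote for $b$ in expectation.

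A non-supporter votes for $b$ only if she copies her own top choice or has a friend who votes for $b$. The first event has probability $h_{D+1}/(D+1)$. The expected score of $b$ is therefore at most
$$\frac{h_{D+1}}{D+1}\,n+(L+1)Lh_s=\left(\frac{h_{D+1}}{D+1}+O\!\left(\frac{D^2}{C^2}\right)\right)n.$$
Choose $D$ and then $C$ so that this is at most $\varepsilon n/2$, and apply Markov's inequality. ∎

There is an informal reason to expect $\sqrt n$ for the majority rule too. Supporters who are to outvote their other friends can have only about $s^2$ outside edges. Suppose that their vote is then passed through a sequence of layers. Each layer seems to need more edges back to the previous layer than forward to the next one, so at most about $s^2$ agents are reached.

This reasoning overlooks sampling noise. While an agent has only a few earlier friends, they may all have voted for $a$ by chance. Such votes are visible to the layer *behind* her. They let that layer gain a majority for $a$ even though it has slightly more forward edges than backward ones. The next construction repeats this gain $\Theta(\log n)$ times.

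**Theorem 4.** *There is an absolute constant $\gamma>0$ such that, for all large $n$, some two-candidate poll with $n$ agents and at most $n^{1/2-\gamma}$ supporters has the following property. Under the majority rule and a uniformly random order, $a$ receives at least $0.9n$ votes with probability $1-o(1)$.*

*Proof.* Let $\Lambda>1$ be a large absolute constant, fixed in Case 2 below, and put $\alpha=(1-e^{-1/5})e^{-6\Lambda}$. Choose a constant $K\ge\max\{50,4\Lambda,12/\alpha\}$ with $\exp(-2\alpha^2K/25)\le1/K$. Put $\delta=1/K$ and $\rho=1+\delta$. Asymptotic notation refers to $n\to\infty$ with these constants fixed.

**The network.** Let $\ell$ be the largest integer with $(\rho K^2)^\ell\le n/\log^3n$, and define $x$ by $\sum_{i=0}^\ell x(\rho K)^i=n$. Split the agents into layers $L_0,\dots,L_\ell$. For $i<\ell$, layer $L_i$ has $n_i=\lfloor x(\rho K)^i\rfloor$ agents. The last layer holds the remaining $n_\ell\ge(1-\delta)n$ agents. Put $D_i=K^{\ell+2-i}$.

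The supporters are the agents of $L_0$, and they form a clique. For $1\le i\le\ell$, join each pair in $L_{i-1}\times L_i$ independently with probability $p_i=D_i/n_{i-1}$. In expectation, an agent of $L_i$ has $D_i$ friends in the previous layer and $(1+o(1))\rho D_i$ in the next one, whenever these layers exist.

We have $s=n_0=\Theta(D_0\log^3n)$, so all $p_i$ are $O(\log^{-3}n)$. Also,
$$s=O\bigl(n^{1/(2+\log_K\rho)}\log^3n\bigr).$$
This is at most $n^{1/2-\gamma}$ for a suitable $\gamma>0$ and all large $n$. It suffices to prove the claim with probability $1-o(1)$ over both the network and the order, since averaging then yields a fixed network.

**The supporters vote for $a$.** Since $D_0$ grows polynomially in $n$, with probability $1-o(1)$ every supporter has at most $3D_0$ friends in $L_1$. Fix such a network and let $q=3D_0/(s-1)=o(1)$.

A given supporter has exactly $j$ earlier friends with probability at most $1/s$. Given $j\ge1$, they form a uniformly random $j$-subset of her friends. At least half of them lie outside $S$ with probability at most $2^jq^{j/2}$. A union bound over all supporters and all $j\ge1$ gives $\sum_{j\ge1}(2\sqrt q)^j=o(1)$. Outside this event, induction along the order shows that all supporters vote for $a$.

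We may therefore analyse, on the unconditioned random network, the poll in which supporters are forced to vote for $a$.

**A target profile.** An agent of $L_i$ who votes at time $t$ has *local time* $\lambda=D_it$. Define
$$\varphi(\lambda)=\begin{cases}0&\lambda<1,\\ \alpha&1\le\lambda<\Lambda,\\ 1/3&\Lambda\le\lambda<2K,\\ 1-\delta&\lambda\ge2K,\end{cases}\qquad\qquad\xi(\lambda)=\frac1\lambda\int_0^\lambda\varphi(z)\,dz.$$
From the definition,
$$\xi(K\lambda)\ge\max\Bigl\{\frac14,\;1-\delta-\frac2\lambda\Bigr\}\ \text{ for }\lambda\ge1,\qquad\xi(\lambda/K)\ge\frac\alpha2\ \text{ for }\lambda\ge2K.\tag{11}$$

Reveal all the times first. Reveal each potential edge only when its later endpoint votes, which is the only moment at which it matters. Given the times and the earlier votes, a non-supporter $v$ then votes for $a$ with some probability $\pi_v$. We can generate the votes by drawing independent uniform variables $U_v\in[0,1]$ and letting $v$ vote for $a$ exactly when $U_v<\pi_v$.

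For $i\ge1$, call $v\in L_i$ *marked* if $U_v<\varphi(D_i\tau_v)$. All supporters are marked. Let $N_i(t)=|L_i\cap A_t|$, and let $M_i(t)$ be the number of marked agents in $L_i\cap A_t$. Both counts are binomial. With probability $1-o(1)$, uniformly over all $i$ and all $t\in[1/(KD_i),1]$,
$$N_i(t)=(1+o(1))\,n_it,\qquad M_i(t)\ge\bigl(\xi(D_it)-o(1)\bigr)\,n_it.\tag{12}$$
To see this, note that $n_it=\Omega(\log^3n)$ in this range. By Bernstein's inequality, a deviation of $n_it/\sqrt{\log n}$ from the mean has probability $\exp(-\Omega(\log^2n))$. Take a union bound over the layers and over a geometric grid of times with ratio $1+1/\log n$. Monotonicity of the counts covers the times in between.

**Marked agents vote for $a$.** Assume (12). We use induction along the order. Let $v\in L_i$ with $i\ge1$ be marked, so that her local time satisfies $\lambda\ge1$. Suppose that all earlier marked agents voted for $a$. It suffices to show that $\pi_v\ge\varphi(\lambda)$.

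Let $R_a$ and $R_b$ count the earlier friends of $v$ who voted for $a$ and for $b$, so that $\pi_v=\Pr[R_a>R_b]$. Given the times and the earlier votes, these are independent sums of independent Bernoulli variables with parameters $o(1)$. Let $\mu_a$ and $\mu_b$ be their means.

The time of $v$ is at least $1/D_i$, so (12) applies to the adjacent layers.

- Layer $L_{i-1}$ contributes $(1+o(1))\lambda$ to $\mu_a+\mu_b$, and at least $(\xi(K\lambda)-o(1))\lambda$ to $\mu_a$.
- If $i<\ell$, layer $L_{i+1}$ contributes $(\rho+o(1))\lambda$ to $\mu_a+\mu_b$, and at least $(\xi(\lambda/K)-o(1))\lambda$ to $\mu_a$.

By (11), for large $n$ we have $\lambda/2\le\mu_a+\mu_b\le3\lambda$, $\mu_a\ge\lambda/5$, and
$$\mu_a-\mu_b\ge\begin{cases}2\lambda\,\xi(\lambda/K)-4-4\delta\lambda&\text{if }i<\ell,\\ \lambda-4-4\delta\lambda&\text{if }i=\ell.\end{cases}\tag{13}$$

*Case 1: $1\le\lambda<\Lambda$.* Here
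$$\pi_v\ge\Pr[R_a\ge1]\Pr[R_b=0]\ge(1-e^{-\mu_a})e^{-2\mu_b}\ge\alpha.$$

*Case 2: $\Lambda\le\lambda<2K$.* By (13), the mean of $R_a-R_b$ is at least $-12$. Its variance is at least $\Lambda/4$. The Berry–Esseen theorem gives $\pi_v\ge1/2-C_0/\sqrt\Lambda$ for an absolute constant $C_0$ that does not depend on $K$. We fix $\Lambda$ so that this is at least $1/3$.

*Case 3: $\lambda\ge2K$.* By (11) and (13), the mean of $R_a-R_b$ is at least $(\alpha-6\delta)\lambda\ge\alpha\lambda/2$. This is where the votes of the next layer are used. The variance is at most $3\lambda$, so Bernstein's inequality gives $1-\pi_v\le\exp(-\alpha^2\lambda/25)\le\delta$.

This completes the induction.

**Count the votes.** Since $D_\ell=K^2$, inequalities (11) and (12) show that $a$ receives at least
$$M_\ell(1)\ge(1-3\delta-o(1))(1-\delta)\,n\ge0.9n$$
votes. ∎

Finally, the restriction to two candidates in our lower bounds for the majority rule cannot be dropped. In the refined model of [8], an agent follows a majority only if it favours one of her preferred candidates. Take the complete bipartite graph $K_{s,n-s}$ and three candidates. The $s$ agents on one side have preferred candidates $(a,c)$, and the others have $(b,a)$, with the top choice listed first.

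Nobody ever votes for $c$, so the $s$ agents all vote for $a$. So does everybody who comes after the first of them. Hence $a$ wins with probability at least $1-2^{-s}$ for every $n$, on a network of treewidth at most $s$.

## 8 Conclusions

With two candidates on a connected network, a chair who picks the order can elect a candidate who has one supporter. Drawing the order at random raises the required support to $\Omega(n^{1/4})$ on every network, and to $\Omega(n)$ on networks of bounded degeneracy. In the worst case, the protection depends on how agents imitate. The threshold is $n^{1/2+o(1)}$ for the proportional rule, and polynomially smaller for the majority rule.

The main open problem is the exact exponent for the majority rule, which our results place between $1/4$ and $1/2-\gamma$. Our lower bound uses only the linear inequality of Definition 1. A proof that also exploited how rarely a large sample misreports a majority might give more. It would also be interesting to know which conditions on the sets of preferred candidates restore a polynomial bound with three or more candidates.
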